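\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Replica Symmetry Breaking above the Nishimori Line\\ on Decorated Random Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nishimori and Sherrington showed that magnetization and overlap have the same distribution on the Nishimori line of the $\pm J$ Ising model. They concluded that, on every lattice, a mixed phase can lie only below this line. We prove that the conclusion is false. We find an open region above the line which borders it along its whole length and reaches towards twice the Nishimori temperature as $p\to1$. Every compact part of this region lies in a mixed phase of some decorated random lattice of bounded mean degree: the magnetization is nonzero and the squared overlap has nonvanishing thermal fluctuations. On other lattices of this kind, a spin glass phase leaves the multicritical point on the high-temperature side of the line. At each point of the region, decoration approximates any distribution of couplings, and in every dimension $d\ge2$ it gives periodic lattices with antiferromagnetic order. Nothing is claimed for the undecorated hypercubic lattice.
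\end{abstract}

\section*{Introduction}

Few general constraints are known on where replica symmetry breaking (RSB) can occur in the phase diagram of a spin glass. In the Sherrington--Kirkpatrick (SK) model, the spin glass phase lies below the Nishimori line. So does the mixed phase, where ferromagnetic order coexists with RSB. Nishimori and Sherrington \cite{NS} proved that the distributions of magnetization and overlap agree on this line for the $\pm J$ model on any lattice. They inferred that the mixed phase, and the de Almeida--Thouless (AT) line which bounds it, always lie below the line. Later results concern mostly the line itself or its low-temperature side. Overlaps are known to concentrate on the line after a small perturbation \cite{BP}, and models with correlated disorder have been put forward as exceptions \cite{N24,DB}. Pei \cite{Pei} has proved that cooling below the line destroys ferromagnetism on a decorated square lattice.

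The step from the line to the region above it assumes that heating cannot create glassy order. We show that it can, with independent $\pm J$ bonds of equal strength. The identity of \cite{NS} is correct, but mixed and spin glass phases occur above the line, at every bond concentration $1/2<p<1$ on a suitable lattice. We know of no earlier example. The starting point is a finite network whose mean squared correlation \emph{increases} with temperature on the line. Such a network can be amplified into a link that is rigid and ferromagnetic on the line, but rigid and of random sign above it. The use of decoration to make couplings vary with temperature is classical \cite{Syozi,FE}, and series and parallel composition is a standard tool in complexity theory \cite{JVW}. The closest earlier construction is that of \cite{Pei}, which also places a bond in parallel with long paths.

\section*{Gauge theory of decorated lattices}

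A lattice is a finite simple graph with $n$ sites. The spins $S_x=\pm1$ have Gibbs weight
\[
 \exp\Big(K\sum_{\langle xy\rangle}\tau_{xy}S_xS_y\Big),\qquad K=J/k_BT>0 .
\]
The signs $\tau_{xy}$ are independent and equal $+1$ with probability $p\in(\frac12,1)$. Thermal and configurational averages are written $\langle\cdot\rangle$ and $[\,\cdot\,]$. Put
\[
 K_p=\tfrac12\log\frac p{1-p},\qquad \theta=\tanh K,\qquad \theta_p=\tanh K_p=[\tau].
\]
The Nishimori line is $K=K_p$, and \emph{above the line} means $K<K_p$. Gauge invariance gives \cite{N81}
\begin{equation}\label{ineq}
 [\langle S_xS_y\rangle_K]\le[\,|\langle S_xS_y\rangle_{K_p}|\,].
\end{equation}

A \emph{network} is a connected lattice with two terminals. Summing over the other spins leaves an effective coupling $L$ between the terminals, whose correlation is $t=\tanh L$. The $L$'s add in parallel and the $t$'s multiply in series. Let $t_*$ be the value of $t$ at $K_p$ for the same bonds, and set
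\[
 a=[t],\qquad b=[t^2],\qquad g=[t_*^2].
\]
An odd function $F$ of the pair $(t,t_*)$ transforms like the product of the terminal spins. The gauge argument of \cite{N81} therefore yields
\begin{equation}\label{gauge}
 [F]=[F\,t_*].
\end{equation}
In particular $a^2\le bg$ everywhere. On the line we have $a=b=g$ and
\begin{equation}\label{pos}
 [L]=[Lt]\ge[t^2].
\end{equation}

Many paths of length two in parallel have $t\to1$ in probability, by the law of large numbers. Placing this link in series with a network changes the law of $L$ arbitrarily little. Double bonds can thus always be avoided in parallel compositions.

A \emph{decorated random lattice} is built on a backbone of $N$ sites, each pair being joined independently with probability $D/N$, as in the Viana--Bray model \cite{VB}. Each edge is replaced independently by a network drawn with fixed probabilities from a finite list. Then $r\ge0$ pendant sites are attached to each backbone site. None of these ingredients depends on $N$, $K$ or $p$. The average $[\,\cdot\,]$ now includes the lattice, and thermodynamic limits are taken as $N\to\infty$. The backbone spins $\sigma_i$ form an Ising model with independent, identically distributed couplings.

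\section*{Order parameters above the line}

\subsection*{Definitions and the main results}

Let $m=n^{-1}\sum_xS_x$, and let $q=n^{-1}\sum_xS^1_xS^2_x$ be the overlap of two replicas. Their averaged distributions are $P_m$ and $P_q$. The identity of \cite{NS} is $P_m=P_q$ for $K=K_p$. We measure RSB by
\[
 \Delta=\big[\langle q^4\rangle-\langle q^2\rangle^2\big].
\]
If $\liminf\Delta>0$, no limit of $P_q$ is a single delta function or a symmetric pair. The spread is then present within samples, and is not merely a variation between them. The symbols $m_B,q_B,\Delta_B$ refer to the backbone alone.

Two regions of the phase diagram enter the results:
\begin{align*}
 \mathcal U&=\{(K,p):\ b>|a|\text{ for some network}\},\\
 \mathcal V&=\{(K,p):\ b>g\text{ for some network}\}.
\end{align*}
Both are open and disjoint from the line, and $\mathcal V\subset\mathcal U$ because $a^2\le bg$. A single bond shows that $\mathcal V$ contains every point below the line. The regions also extend to the other side.

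\begin{proposition}
Every point of the line has a neighbourhood in which all points off the line belong to $\mathcal V$. Moreover, $\mathcal U$ contains the region
\begin{equation}\label{region}
 K<K_p<2K-\tfrac12\log8 .
\end{equation}
\end{proposition}

The upper edge of (\ref{region}) is asymptotic to twice the Nishimori temperature as $p\to1$. Our principal result places glassy phases in these regions.

\begin{theorem}\label{main}
(a) Let $\mathcal C\subset\mathcal U$ be compact, and let $\mathcal I$ be a compact segment of the line. There are a decorated random lattice and $c>0$ such that $P_m([-c,c])\to0$ at every point of $\mathcal C\cup\mathcal I$, and
\[
 \liminf\Delta\ge c\quad\text{on }\mathcal C,\qquad\qquad \Delta\to0\quad\text{on }\mathcal I .
\]
(b) For each point of $\mathcal V$ there is a decorated random lattice on which $P_m\to\delta_0$ and $\liminf\Delta>0$ throughout a neighbourhood of that point. On the line, at the same values of $p$, this lattice has $P_m=P_q\to\delta_0$.
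\end{theorem}

Choose $\mathcal C$ above the line, and let $\mathcal I$ cover the same concentrations. Part (a) then describes a replica-symmetric ferromagnet that enters a mixed phase when heated from the line. Part (b) describes a paramagnet that becomes a spin glass with RSB when heated. Randomness of the lattice is not the cause. At a fixed point of $\mathcal C$, the lattices with $\Delta\ge c/2$ have probability bounded away from zero, so one can select a deterministic sequence with RSB and nonzero magnetization.

The glassy region need not be an island. It can be attached to the multicritical point, with the usual arrangement of phases inverted.

\begin{theorem}\label{mcp}
For each $p_0\in(\frac12,1)$ there is a decorated random lattice with the following properties.

(a) If $p<p_0$, then $P_m\to\delta_0$ at every temperature. If $p>p_0$, then $\limsup[\langle m^2\rangle]>0$ on the line.

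(b) A smooth curve $K=K_c(p)$ passes through $(K_{p_0},p_0)$, with $K_c(p)<K_p$ for $p<p_0$. Near this point and for $p<p_0$,
\[
 P_q\to\delta_0\ \text{ if }K>K_c(p),\qquad
 \limsup[\langle q^2\rangle]>0\ \text{ if }K<K_c(p).
\]
\end{theorem}

The last result shows how little of the positivity on the line survives above it.

\begin{theorem}\label{univ}
(a) At every point of $\mathcal U$ above the line, each probability law on $\mathbb R$ is a weak limit of laws of effective couplings of networks.

(b) Let $\mathcal C,\mathcal I$ be as in Theorem \ref{main}, and let $d\ge2$. There is a network such that, if it replaces every edge of any cube in $\mathbb Z^d$ with free boundary, all sites $i,j$ of the cube satisfy
\[
 [\langle S_iS_j\rangle]\ge\tfrac12\ \text{ on }\mathcal I,\qquad
 (-1)^{\|i-j\|_1}[\langle S_iS_j\rangle]\ge\tfrac12\ \text{ on }\mathcal C .
\]
\end{theorem}

We do not prove RSB in finite dimensions, but part (a) has a conditional consequence there. Suppose the model on $\mathbb Z^d$ has a mixed phase, in the sense of Theorem \ref{main}(a), for all coupling laws in some nonempty weakly open set. Then, by (\ref{leaves}) below, a periodic $d$-dimensional $\pm J$ lattice has a mixed phase at any prescribed point of $\mathcal U$ above the line.

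\subsection*{Networks that stiffen on heating}

\begin{lemma}\label{slope}
For each $p$ there is a network with $\partial b/\partial K<0$ at $K=K_p$, the derivative being taken at fixed $p$.
\end{lemma}

\begin{proof}
All averages are evaluated on the line. Let $f=\tanh^2$. We first find a network with
\begin{equation}\label{dip}
 [(f'+f'')(L)]=2[(1-t^2)(1-2t^2)]<0,
\end{equation}
where the equality follows from (\ref{gauge}). For $K\ge1$ a single bond suffices, since $\tanh^21>\frac12$.

For $K<1$, take an odd number $M_0$ of bonds in parallel. Then $L=jK$, with $j$ odd, has probability proportional to $\binom{M_0}{(M_0+j)/2}e^{jK}$. After symmetrizing in $j$, the average in (\ref{dip}) is a positive multiple of
\[
 \sum_{j\ \rm odd}\binom{M_0}{(M_0+j)/2}\phi(jK),\qquad \phi=2\sech^3-\sech=-\sech'' .
\]
Divide by the largest binomial coefficient and let $M_0\to\infty$. Dominated convergence and Poisson summation give the limit
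\[
 \sum_{j\ \rm odd}\phi(jK)=\frac\pi K\sum_{k\ge1}(-1)^k\omega_k^2\sech\frac{\pi\omega_k}2,
 \qquad \omega_k=\frac{\pi k}K .
\]
This is negative, because $\omega^2\sech(\pi\omega/2)$ decreases for $\omega\ge\pi$. Hence (\ref{dip}) holds for large $M_0$, and it persists when the double bonds are removed.

Let $L_0$ be the coupling of the network just found. Let $W$ be an independent Gaussian variable with mean and variance $s$. Fix $s>0$ so small that $[(f'+f'')(L_0+W)]<0$. Add in parallel $\lfloor s\theta_p^{-2\ell}\rfloor$ paths of length $\ell$. Each contributes $\pm A$, where $A=\artanh\theta^\ell$ and the sign has mean $\theta_p^\ell$. Their sum $W_\ell$ has bounded second moment and tends to $W$ in law as $\ell\to\infty$. For the whole network,
\[
 \frac{\partial b}{\partial K}=[f'(L_0+W_\ell)\,\partial_KL_0]+\frac{\partial_KA}A\,[W_\ell f'(L_0+W_\ell)].
\]
The first term is bounded, and $\partial_KA/A\to\infty$. By Gaussian integration by parts, the last average tends to $s[(f'+f'')(L_0+W)]<0$.
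\end{proof}

\begin{proof}[Proof of the Proposition]
The derivative in Lemma \ref{slope} stays negative near the chosen point. Thus $b(K,p)>b(K_p,p)=g$ at nearby points with $K<K_p$, which proves the first claim.

Above the line, any constant coupling $h>0$ can be approximated. Indeed, $\lfloor h(\theta\theta_p)^{-\ell}\rfloor$ paths of length $\ell$ in parallel have
\begin{equation}\label{const}
 [L]\to h,\qquad \Var L=O\big((\theta/\theta_p)^\ell\big)\to0 .
\end{equation}
In the region (\ref{region}), $h=K-\frac12\log3$ is positive. Put this coupling in parallel with one bond. In the limit, $t=-\frac12$ with probability $1-p$, and otherwise $t=\tanh(2K-\frac12\log3)>\frac12$. So $a>0$, and $1-\tanh x\le2e^{-2x}$ gives
\[
 a-b\le6pe^{-4K}-\tfrac34(1-p)<0 .
\]
Both inequalities hold for large finite $\ell$.
\end{proof}

\subsection*{Amplification}

A \emph{fair sign} takes the values $\pm1$ with equal probability. Convergence in the next lemma is in law, uniformly on the sets named.

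\begin{lemma}\label{amp}
(i) Each point of $\mathcal U$ has a neighbourhood and a sequence of networks $H_\ell$ whose correlation $t$ tends to a fair sign there. For a point of $\mathcal V$ we can arrange in addition that $g\to0$ there.

(ii) Let $\mathcal C,\mathcal I$ be as in Theorem \ref{main}. There are two sequences of networks, $R$ and $R'$, both with $t\to1$ on $\mathcal I$. On $\mathcal C$, $t$ tends to a fair sign for $R$ and to $-1$ for $R'$.
\end{lemma}

\begin{proof}
(i) Take a network with $b>|a|$, and let $\lambda<1$ bound its $|t|$ and $|t_*|$ near the point. A chain of $\ell$ copies has a coupling $\Lambda$ with
\[
 |\Lambda|\le C\lambda^\ell,\qquad |[\Lambda]|\le|a|^\ell+C(\lambda b)^\ell,\qquad [\Lambda^2]\ge b^\ell ,
\]
because $|\artanh x-x|\le C|x|^3$ for $|x|\le\lambda$. Choose a constant $\rho$ with $\max(|a|,\lambda b)<\rho<b$ on a small compact neighbourhood. Let $H_\ell$ consist of $\lceil\rho^{-\ell}\rceil$ such chains in parallel. Its coupling has mean tending to zero and variance tending to infinity. The Berry--Esseen theorem shows that $t$ tends to a fair sign.

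If $b>g$, choose also $\rho>g$. At $K_p$, (\ref{gauge}) shows that $[\Lambda]$ and $[\Lambda^2]$ are $O(g^\ell)$. The coupling of $H_\ell$ at $K_p$ therefore tends to zero in mean square.

(ii) Cover $\mathcal C$ by finitely many neighbourhoods from (i). Put one bond in parallel with each of the corresponding networks $H_\ell$. Join the results in series, add one more bond in series, and call the outcome $Q$.

For any real $y$, one of $|y\pm K|$ is at least $K$. Each factor of $Q$ thus has $[t^2]\ge(1-p)\theta^2$. Hence $Q$ has $|L|\le K$ and $[t^2]\ge c_0>0$ on $\mathcal C\cup\mathcal I$, with $c_0$ independent of $\ell$. On $\mathcal I$, (\ref{pos}) gives $[L]\ge c_0$. At each point of $\mathcal C$ one factor tends to a fair sign, so $[L]\to0$ uniformly. Let $R$ be $M$ copies of $Q$ in parallel, with $\ell$ so large that $M|[L]|\le1$ on $\mathcal C$. As $M\to\infty$, the claims follow from Chebyshev's inequality on $\mathcal I$ and the Berry--Esseen theorem on $\mathcal C$.

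For $R'$, form a bridge on four sites $0,1,2,3$ with terminals $0,3$. Put single bonds on $01,12,23$ and copies of $R$ on $02,13$. The coupling of the bridge is continuous in $(t_{02},t_{13})\in[-1,1]^2$. When these two correlations are signs $s,s'$, it equals
\[
 K(\tau_{01}s'+\tau_{12}ss'+\tau_{23}s).
\]
For independent fair $s,s'$ this is $\tau_{01}\tau_{12}\tau_{23}$ times an independent variable, equal to $3K$ with probability $\frac14$ and to $-K$ otherwise. Add one bond in series, and write $\psi(x)=\artanh(\theta\tanh x)$. On $\mathcal C$ the mean coupling tends to
\[
 \tfrac14\theta_p^4\big(\psi(3K)-3\psi(K)\big),
\]
which is negative since $\psi$ is strictly concave on $[0,\infty)$. On $\mathcal I$ the limiting coupling of the bridge has modulus at least $K$, so the mean stays positive by (\ref{pos}). Fix $R$ accurate enough for both signs to hold. Let $R'$ be $M'$ copies of this network in parallel, and let $M'\to\infty$.
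\end{proof}

\begin{proof}[Proof of Theorem \ref{univ}]
(a) Call a law on $[-1,1]$ \emph{available} if it is a limit of laws of $t$. Available laws can be composed in series. They can be composed in parallel whenever the values $1$ and $-1$ do not meet. By (\ref{const}) and the network $R'$, all constant couplings are available. By $R$, so is a fair sign $s$, and hence so is the coupling $h+sh$. Letting $h\to\infty$ gives a switch $t=B\in\{0,1\}$ with $[B]=\frac12$. Series and parallel composition with it send the mean $v$ of another switch to $v/2$ and $(1+v)/2$. Switches of every mean are therefore available.

A coupling with $k$ values can be written in law as $x_1+BX'$, where $x_1$ is constant and $X'$ has $k-1$ values. This is a constant in parallel with the series composition of a switch and $X'$. Induction gives every finitely supported law, and these are dense.

(b) Use $R'$. On $\mathcal C$, reverse the spins of one sublattice. In both cases the couplings $X_e$ are then sums of $M'$ independent bounded variables whose mean is uniformly positive. Hence $[e^{-uX_e}]\le e^{-c_1M'}$ for some $u\in(0,2]$ and $c_1>0$.

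We apply the quenched Peierls argument \cite{HM}. If $\sigma_i\ne\sigma_j$, the spins disagree across every edge of some minimal cutset $\Pi$ separating $i$ from $j$. For a given $\Pi$, this has Gibbs probability at most
\[
 \min\big(1,e^{-2\sum_\Pi X_e}\big)\le e^{-u\sum_\Pi X_e}.
\]
A minimal cutset with $k$ edges is connected through plaquettes and passes within distance $O(k)$ of $i$ or $j$. There are thus at most $C_d^k$ of them. The averaged probability of $\sigma_i\ne\sigma_j$ is at most $\sum_{k\ge1}(C_de^{-c_1M'})^k$, which is below $\frac14$ for large $M'$.
\end{proof}

\subsection*{From the backbone to all spins}

Given the backbone spins, different networks and different pendant sites are independent. The conditional mean of any spin is a linear function of at most two backbone spins, with coefficients in $[-1,1]$. Let $d_i$ be the backbone degrees. For the Gibbs measure, or its conditioning on a backbone event, the thermal variance of $q$ therefore satisfies
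\begin{equation}\label{transfer}
 \Var q\le\frac2{n^2}\sum_{x,y}|\Cov(S_x,S_y)|
 \le\frac C{N^2}\sum_{i,j}(1+d_i)(1+d_j)|\Cov(\sigma_i,\sigma_j)|+\frac CN .
\end{equation}
The degrees have bounded moments. So $[\Var q]\to0$ whenever $N^{-2}\sum_{i,j}[|\Cov(\sigma_i,\sigma_j)|]\to0$. Together with $\langle q^2\rangle\ge(N/n)^2\langle q_B^2\rangle$, this shows that $[\langle q^2\rangle]\to0$ if and only if $[\langle q_B^2\rangle]\to0$.

The pendant sites only keep the interior spins of the networks from masking the backbone. Given the backbone spins and after averaging over its bond, a site pendant at $i$ contributes to $nm$ and $nq$ with means $\theta\theta_p\sigma_i$ and $\theta^2\sigma^1_i\sigma^2_i$. These contributions are independent, and the other sites form a fraction $O(1/r)$ of the lattice. Hence, in root mean square,
\begin{equation}\label{leaves}
 m=\theta\theta_p\,m_B+O(1/r)+o(1),\qquad q=\theta^2q_B+O(1/r)+o(1).
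\end{equation}

\subsection*{The multicritical point}

\begin{lemma}\label{threshold}
Replace every backbone edge by the same network, with moments $b$ and $g$.

(i) If $Dg<1$, then $P_q\to\delta_0$ on the line, and $P_m\to\delta_0$ at every temperature.

(ii) If $Dg<1$ and $Db<1$, then $P_q\to\delta_0$.

(iii) If $Db>1$, and either $Dg<1$ or $K=K_p$, then $\limsup[\langle q^2\rangle]>0$.
\end{lemma}

\begin{proof}
We compare with symmetric couplings by second moments, as in \cite{GT,MNS}. Each edge carries a pair $(t,t_*)$. Let $\mathbb P_0$ be the law obtained by multiplying each pair by its own fair sign. Let $\mathbb P_1$ be the law obtained by multiplying the pair on $ij$ by $\zeta_i\zeta_j$, with independent fair signs $\zeta_i$. Put
\[
 Y=2^{-N}\sum_\sigma\prod_{\langle ij\rangle}(1+t_{ij}\sigma_i\sigma_j),
\]
and define $Y_*$ in the same way from $t_*$. Under $\mathbb P_1$, the variables $Y$ and $q_B$ have their original distributions. By (\ref{gauge}), the law of $(t,t_*)$ has density $1+t_*$ with respect to its symmetrization. Therefore $d\mathbb P_1/d\mathbb P_0=Y_*$.

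We have $\mathbb E_0Y=1$. If $\bar\zeta$ is the mean of the $\zeta_i$, then for $F\ge0$
\begin{equation}\label{second}
 \mathbb E_0\,Y^2\langle F(q_B)\rangle
 =\mathbb E\,F(\bar\zeta)\prod_{i<j}\Big(1+\frac{Db}N\zeta_i\zeta_j\Big)
 \le\mathbb E\,F(\bar\zeta)e^{DbN\bar\zeta^2/2}.
\end{equation}
When $Db<1$, the right side is bounded for $F=1$, and is exponentially small for the indicator of $|\bar\zeta|>\delta$. Also, one edge changes $\log Y$ by a bounded amount and is present with probability $D/N$. By Bernstein's martingale inequality, deviations of $\log Y$ of order $N$ from its mean are exponentially unlikely under $\mathbb P_0$.

(i) Use (\ref{second}) at $K_p$. It bounds $\mathbb E_0Y_*^2$, and gives
\[
 [\langle q_B^2\rangle_{K_p}]\le\big(\mathbb E_0\,Y_*^2\langle q_B^2\rangle_{K_p}\big)^{1/2}\to0 .
\]
Then (\ref{transfer}) and (\ref{ineq}) give $[\langle m^2\rangle_K]\le[\langle q^2\rangle_{K_p}]^{1/2}\to0$.

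(ii) Since $\mathbb E_0Y^2$ is bounded, $Y\ge\frac12$ with probability bounded below. Concentration gives $\log Y\ge-o(N)$ with $\mathbb P_0$-probability tending to one. Now (\ref{second}) shows that $q_B\to0$ under $\mathbb P_0$. The same holds under $\mathbb P_1$, because $\mathbb E_0Y_*^2$ is bounded.

(iii) We use the following known result. For couplings with a symmetric, finitely supported law and $D\,\mathbb E_0t^2>1$,
\begin{equation}\label{cond}
 \limsup N^{-1}\mathbb E_0\log Y<0 .
\end{equation}
This is \cite[Theorems 2.2 and 2.3]{CEJKK} for the weights $1+t\sigma\sigma'$. The conditions SYM and BAL of that paper are immediate. Its condition POS becomes a sum of squares on expanding in $t$, as odd moments vanish. Its random graph differs from ours by a bounded expected number of edges.

Suppose that $[\langle q_B^2\rangle]\to0$. Start from $N$ sites with edge probability $D/(N+1)$. Adding a few random edges gives the $N$-site system, and adding one site with its edges gives the $(N+1)$-site system. The numbers of added edges have bounded moments, so the starting system also has vanishing overlap. The mean squared correlation of $k$ random sites is $[\langle q_B^k\rangle]$, so their spins are asymptotically independent and uniform. Both additions thus change $[\log Y]$ by $o(1)$. Summing over $N$ gives $[\log Y]=o(N)$.

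The relative entropy of $\mathbb P_1$ with respect to $\mathbb P_0$ is $[\log Y_*]$. It is bounded if $Dg<1$, and we have just shown that it is $o(N)$ if $K=K_p$. Events exponentially unlikely under $\mathbb P_0$ therefore have vanishing probability under $\mathbb P_1$. By (\ref{cond}) and concentration, $\log Y\le-c_2N$ with $\mathbb P_1$-probability tending to one, for some $c_2>0$. Since $N^{-1}\log Y$ is uniformly integrable, this contradicts $[\log Y]=o(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mcp}]
Take the network of Lemma \ref{slope} at $p_0$, and set $D=1/g(p_0)$. The function $g(p)$ is nondecreasing, by the Griffiths inequality on the line \cite{Kitatani}. It is analytic, positive, and tends to zero as $p\to\frac12$. Hence it is strictly increasing, and part (a) follows from Lemma \ref{threshold}(i),(iii) and $P_m=P_q$ on the line.

Since $\partial_Kb<0$, the equation $Db=1$ defines a smooth curve $K_c(p)$ near the point. Locally, $Db>1$ for $K<K_c(p)$ and $Db<1$ for $K>K_c(p)$. For $p<p_0$ we have $Db(K_p,p)=Dg<1$, so $K_c(p)<K_p$. Part (b) follows from Lemma \ref{threshold}(ii),(iii).
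\end{proof}

\subsection*{Failure of replica symmetry}

A nonzero overlap does not yet imply RSB. We need a criterion that tolerates small errors in the couplings. Following the idea of Pastur and Shcherbina \cite{PS}, we show that a concentrated overlap forces the replica-symmetric cavity equations. These give an energy below that of the ground state.

\begin{lemma}\label{rsb}
Fix $0<K_1\le K_2$ and $\alpha_0\ge0$. For every sufficiently large $D$ there is $\eta>0$ with the following property. Let $K\in[K_1,K_2]$ and $\alpha\in[0,\alpha_0]$, and let $\epsilon$ be a sign of mean $\alpha/\sqrt D$. Suppose the backbone couplings are independent copies of a variable $X$ with $|X|\le K_2$ and $[|X-K\epsilon|]\le\eta$ for some joint law. Then $\Delta_B\ge\eta$ for all large $N$. If also $\alpha\ge8$, then $|m_B|>\frac12$ with probability tending to one.
\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ depend only on $K_1,K_2,\alpha_0$. Below, $z,z'$ are independent standard Gaussian variables.

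\emph{Step 1: the ground state.} Let $G(y)$ be the limit of the expectation of
\[
 N^{-1}\max_\sigma\Big(N^{-1/2}\sum_{i<j}z_{ij}\sigma_i\sigma_j+y\sum_i\sigma_i\Big),
\]
with independent standard Gaussian $z_{ij}$. It is even and Lipschitz. Guerra's bound at zero temperature (\cite{Guerra}; \cite[Theorem 1]{AC}) states that, for $\kappa>0$ and $0<\delta<1$,
\[
 G(y)\le\frac1\kappa E_z\log E_{z'}e^{\kappa|y+\sqrt{1-\delta}\,z+\sqrt\delta\,z'|}-\frac\kappa4(2\delta-\delta^2).
\]
We perturb the replica-symmetric value, in the manner of \cite{Toninelli}. At $\kappa=0$ the right side equals $E|y+z|$, and its derivative is
\[
 \tfrac12E_z\big(\Var_{z'}|y+\sqrt{1-\delta}\,z+\sqrt\delta\,z'|-\delta\big)+\tfrac14\delta^2 .
\]
The variance never exceeds $\delta$. It is smaller by a fixed fraction when $|y+\sqrt{1-\delta}\,z|\le\sqrt\delta$, an event with probability of order $\sqrt\delta$. So the derivative is negative for small $\delta$, and
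\begin{equation}\label{gap}
 G(y)<E|y+z|\qquad\text{for every }y .
\end{equation}

Write $\mathcal H(\sigma)=(NK\sqrt D)^{-1}\sum_{\langle ij\rangle}X_{ij}\sigma_i\sigma_j$ for the normalized energy with its sign reversed. We compare it with the SK model, as in \cite{DMS}. Take $\eta\le K_1/D$. With probability tending to one, replacing $X$ by $K\epsilon$ changes $\mathcal H$ by at most $D^{-1/2}$. After this replacement,
\[
 \mathcal H=N^{-1}\sum_{i<j}A_{ij}\sigma_i\sigma_j+\frac\alpha2m_B^2+o(1),\qquad
 A_{ij}=\frac{\epsilon_{ij}\mathbf 1_{ij\text{ is an edge}}}{\sqrt D}-\frac\alpha N .
\]
The $A_{ij}$ are independent and centred, with variance $1/N+O(N^{-2})$ and third absolute moment $O(1/(N\sqrt D))$. Approximate the maximum in a field $y$ by the free energy at inverse temperature $\beta$. Replace the $A_{ij}$ one at a time by Gaussians \cite{Chatterjee}. Third derivatives are $O(\beta^2)$, so the total error per site is $O(1/\beta+\beta^2/\sqrt D)+o(1)$. Choose $\beta=D^{1/6}$. The maximum per site has variance $O(1/N)$ by the Efron--Stein inequality, and is Lipschitz in $y$. Thus, with probability tending to one, all $\sigma$ and all $|y|\le\alpha_0$ satisfy
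\begin{equation}\label{ground}
 \mathcal H(\sigma)\le G(y)-ym_B+\frac\alpha2m_B^2+O(D^{-1/6}).
\end{equation}

The all-plus configuration has $\mathcal H\ge\alpha/2-O(D^{-1/2})$. If $\alpha\ge8$ and $D$ is large, (\ref{ground}) with $y=0$ and $G(0)<1$ shows that every configuration with $|m_B|\le\frac12$ has $\mathcal H$ smaller by at least one. Their total Gibbs probability is at most $2^Ne^{-NK\sqrt D}\to0$. This proves the last claim.

\emph{Step 2: factorization.} Suppose that, for a given $D$, no $\eta$ gives the bound on $\Delta_B$. By compactness there are $K,\alpha$ and a sequence of systems with $N\to\infty$, $X\to K\epsilon$ in law, and $\Delta_B\to0$. We derive a contradiction for large $D$.

Write $c_{i_1\dots i_k}=\langle\sigma_{i_1}\cdots\sigma_{i_k}\rangle$, and let $q_{12},q_{13},\dots$ be backbone overlaps of replicas. For even $k\ge4$, the mean square of $c_{i_1\dots i_k}-c_{i_1i_2}c_{i_3\dots i_k}$ over random sites is
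\[
 [\langle q_{12}^k-2q_{12}^2q_{13}^{k-2}+q_{12}^2q_{34}^{k-2}\rangle]\to0 .
\]
Let $\mathsf M=(c_{ij}/N)$, with largest eigenvalue $\lambda$. Comparing two pairings for $k=4$ gives $[(\Tr\mathsf M^2)^2-\Tr\mathsf M^4]\to0$. Since $\Tr\mathsf M^4\le\lambda^2\Tr\mathsf M^2$, it follows that $\Tr\mathsf M^2-\lambda^2\to0$. If $u$ is a top eigenvector of squared length $N\lambda$, this says that $c_{ij}-u_iu_j\to0$ in mean square. When $|u_i|,|u_j|>1$ we have $|u_iu_j-c_{ij}|\ge(|u_i|-1)(|u_j|-1)$. We may therefore replace $u_i$ by its truncation $x_i$ to $[-1,1]$. For even $k$ and random sites we obtain
\begin{equation}\label{factor}
 c_{i_1\dots i_k}-x_{i_1}\cdots x_{i_k}\to0\quad\text{in probability}.
\end{equation}
Odd correlations vanish. Spins at random sites thus behave as independent spins of means $x_i$, multiplied by one common fair sign.

This structure survives the addition or removal of a number of edges that is bounded in probability. The new Gibbs measure has a density bounded in probability with respect to the old one. So $q_B^2$ concentrates at the same value whether two, one or none of the replicas come from the new measure. The new system therefore satisfies (\ref{factor}) with its own vector $\tilde x$, and its correlations obey $N^{-2}\sum(c_{ij}-\tilde c_{ij})^2\to0$. Hence $\tilde x$ agrees asymptotically with $x$ or $-x$ in mean square.

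\emph{Step 3: the cavity equations.} Let $\pi_N$ be the empirical law of the $x_i$. Along a subsequence it converges in distribution to a random law $\pi$ on $[-1,1]$. At fixed $\pi$, let $E$ average over independent $x,x',x_1,x_2,\dots$ of law $\pi$, copies $\epsilon_1,\epsilon_2,\dots$ of $\epsilon$, and a Poisson variable $\nu$ of mean $D$. Put
\[
 \bar x=Ex,\qquad h=\sum_{l\le\nu}\epsilon_l\artanh(\theta x_l).
\]
Let $\Phi$ be a continuous function of $\pi$ that is invariant under the reflection $x\to-x$. Choose sites $o,i$ at random. By (\ref{factor}), $[\Phi(\pi_N)c_{oi}^k]$ tends to the mean of $\Phi(\pi)(Ex^k)^2$. Alternatively, remove the edges at $o$, apply (\ref{factor}) to the remaining system, and restore them. This changes $\Phi(\pi_N)$ by $o(1)$, and gives as limit the mean of $\Phi(\pi)\,Ex^k\,E\tanh^kh$. Take for $\Phi$ the difference $Ex^k(E\tanh^kh-Ex^k)$. It follows that this difference vanishes almost surely for every $k\ge1$. Consequently
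\begin{equation}\label{fixed}
 |\tanh h|\text{ has the law of }|x|,\qquad \bar x\,E\tanh h=\bar x^2 .
\end{equation}
If $\pi=\delta_0$, these statements hold because $h=0$.

Removing and restoring one edge shows in the same way that $[\Phi(\pi_N)\langle\mathcal H\rangle]$ tends to the mean of $\Phi(\pi)e(\pi)$, where
\[
 e(\pi)=\frac{\sqrt D}2E\,\frac{\theta+\epsilon xx'}{1+\epsilon\theta xx'}
 =\frac{\sqrt D}2E\gamma(xx')+\frac\alpha2E\chi(xx'),
\]
\[
 \gamma(v)=\frac{\theta(1-v^2)}{1-\theta^2v^2},\qquad \chi(v)=\frac{(1-\theta^2)v}{1-\theta^2v^2}.
\]
By (\ref{factor}) with $k=2,4$, $|m_B|$ concentrates at $|N^{-1}\sum x_i|$. Use (\ref{ground}) with $y=\alpha m_B$, and test against all $\Phi\ge0$. Almost surely,
\begin{equation}\label{upper}
 e(\pi)\le G(\alpha\bar x)-\frac\alpha2\bar x^2+O(D^{-1/6}).
\end{equation}

\emph{Step 4: the contradiction.} Fix $\pi$ satisfying (\ref{fixed}) and (\ref{upper}), and put $\Gamma=E\gamma(x)$. We have $\gamma(xx')\ge\gamma(x)\ge\theta(1-x^2)$ and $|\chi|\le1$. Thus (\ref{upper}) gives $E(1-x^2)=O(D^{-1/2})$. The function $\gamma(xx')-\gamma(x)-\gamma(x')$ is smooth in $x^2,x'^2$ and vanishes when either equals one. It is therefore $O((1-x^2)(1-x'^2))$. Also $\chi(v)=v+O(1-v^2)$. Hence
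\begin{equation}\label{energy}
 e(\pi)=\sqrt D\,\Gamma+\frac\alpha2\bar x^2+O(D^{-1/2}).
\end{equation}

Let $w=\artanh(\theta x)$, so that $|w|\le K$ and $w=Kx+O(1-x^2)$. Up to $O(D^{-1/2})$, the variable $h/(K\sqrt D)$ has mean $\alpha\bar x$ and variance one. The Berry--Esseen bound in $L^1$ gives
\[
 \frac{E\,h\tanh h}{K\sqrt D}=E|z+\alpha\bar x|+O(D^{-1/2}).
\]
On the other hand, since $\nu$ is Poisson,
\begin{align*}
 E\,h\tanh h&=D\,E\,\epsilon w\tanh(h+\epsilon w)\\
 &=\frac D2E\,w\{\tanh(h+w)-\tanh(h-w)\}\\
 &\quad+\frac{\alpha\sqrt D}2E\,w\{\tanh(h+w)+\tanh(h-w)\}.
\end{align*}
The first integrand increases with $|w|$. Replacing $|w|$ by $K$ bounds the first term by $DK\,E\gamma(\tanh h)$, which equals $DK\Gamma$ by (\ref{fixed}). The second pair of braces is $2\tanh h+O(1-\tanh^2h)$. By (\ref{fixed}) again, the second term is $\alpha K\sqrt D\,\bar x^2+O(1)$. Inserting these estimates in (\ref{energy}), we find
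\[
 e(\pi)\ge E|z+\alpha\bar x|-\frac\alpha2\bar x^2-O(D^{-1/2}).
\]
By continuity, the gap in (\ref{gap}) is uniformly positive for $|y|\le\alpha_0$. For large $D$ this contradicts (\ref{upper}).
\end{proof}

\subsection*{Proof of the main theorem}

One more estimate is needed, to establish replica symmetry on the line itself.

\begin{lemma}\label{rs}
Let $\xi>0$, and let $D$ be large in terms of $\xi$. If the backbone couplings of a decorated random lattice satisfy $[e^{-X}]\le1-\xi$, then $|m_B|\ge\frac34$ with probability tending to one, and $\Delta\to0$.
\end{lemma}

\begin{proof}
For a set $T$ of backbone sites, let $B_T$ be the event that $T$ is minus and all its outside neighbours are plus. Let $\Sigma_T$ be the sum of the couplings leaving $T$. Flipping $T$ bounds the Gibbs probability of $B_T$ by $\min(1,e^{-2\Sigma_T})\le e^{-\Sigma_T}$. On averaging, each pair of sites with exactly one end in $T$ contributes a factor at most $e^{-\xi D/N}$. A union bound shows that a number of minus spins between $N/8$ and $7N/8$ is exponentially unlikely. This proves the first claim. It also shows that the Gibbs measure is asymptotically the symmetric mixture of $\mu_+$ and its reversal, where $\mu_+$ is conditioned on at most $N/8$ minus spins in the backbone.

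Take two replicas, and let $U$ be the union of their minus sets. Consider a connected component of $U$ with $k\le N/4$ sites. One replica has a minus set $T$ inside it with $|T|\ge k/2$, and $B_T$ holds for that replica. Choose the sites, a spanning tree, the set $T$ and the replica. The expected number of such components is at most
\[
 2\binom Nk k^{k-2}\Big(\frac DN\Big)^{k-1}2^ke^{-3\xi Dk/8}\le2N\,2^{-k}
\]
for large $D$. So two random sites lie in a common such component with probability $O(1/N)$.

Exchanging the replicas on one component preserves $U$ and the joint Gibbs weight. On the event $|U|\le N/4$, the contributions to the average of $(\sigma_i^1-\sigma_i^2)(\sigma_j^1-\sigma_j^2)$ therefore cancel unless $i$ and $j$ lie in the same component. Up to vanishing probability, this event says that each replica has at most $N/8$ minus spins. Hence $N^{-2}\sum_{i,j}[|\Cov_{\mu_+}(\sigma_i,\sigma_j)|]\to0$, and (\ref{transfer}) gives $\Delta\to0$.
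\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Put $\alpha_0=8/\min_{\mathcal C}\theta_p$. Let $K_1,K_2$ bound $K$ on $\mathcal C$, and let $\xi=\frac12\min_{\mathcal I}(1-\sech K)$. Choose $D>\alpha_0^2$ large enough for Lemmas \ref{rsb} and \ref{rs}, and take $\eta$ from Lemma \ref{rsb}.

Keep each backbone edge as a single bond with probability $\alpha_0/\sqrt D$. Otherwise replace it by a bond in series with the network $R$ of Lemma \ref{amp}. Then $|X|\le K$. As $R$ becomes more accurate, $X$ tends uniformly on $\mathcal C$ to $K\epsilon$ in law, with $\alpha=\alpha_0\theta_p\in[8,\alpha_0]$. On $\mathcal I$ it tends uniformly to $K\tau$, for which $[e^{-K\tau}]=\sech K$. Fix one $R$ for which the hypothesis of Lemma \ref{rsb} holds on all of $\mathcal C$, and that of Lemma \ref{rs} holds on all of $\mathcal I$.

We now have $\liminf\Delta_B\ge\eta$ on $\mathcal C$ and $\Delta\to0$ on $\mathcal I$. On both sets, $|m_B|>\frac12$ with probability tending to one. By (\ref{leaves}),
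\[
 \sqrt\Delta\ge\theta^4\sqrt{\Delta_B}-O(1/r)-o(1).
\]
The law of large numbers behind (\ref{leaves}) also gives $|m|\ge\frac12\theta\theta_p-O(1/r)$ with probability tending to one. A large fixed $r$ completes the proof.

(b) Take the neighbourhood and the networks $H_\ell$ of Lemma \ref{amp}(i). Choose $D$ and $\eta$ from Lemma \ref{rsb} with $\alpha_0=0$. Replace every edge by a bond in series with $H_\ell$. For a large fixed $\ell$, this network satisfies the hypothesis of Lemma \ref{rsb} and has $Dg<1$, throughout the neighbourhood. Lemma \ref{threshold}(i) gives the statements on $P_m$ and on the line. Lemma \ref{rsb} and (\ref{leaves}), with $r$ large, give $\liminf\Delta>0$.
\end{proof}

\section*{Conclusion}

We have proved that the Nishimori line is not an upper bound for the glassy phases of the $\pm J$ model. On decorated random lattices, a mixed phase can cover any compact part of a region extending to both sides of the line, while a prescribed segment of the line stays replica symmetric. A spin glass phase can also leave the multicritical point towards higher temperature. Any proof that the AT line lies below the Nishimori line on a particular lattice must therefore use properties of that lattice beyond gauge symmetry.

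Our criterion for RSB excludes an overlap distribution with only two peaks, but does not decide whether it has a continuous part. We do not know whether $\mathcal U$ contains points with $K_p\ge2K$. Lemma \ref{slope} relies on the discreteness of the bonds, and the corresponding question for Gaussian bonds is not settled here.

\end{document}
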